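\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, mathtools, amsfonts, amssymb, amsthm, upgreek, bbm}
\usepackage{enumitem, hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Unif}{Unif}

\title{Worst-case convergence of geodesic slice sampling\\
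on $\mathrm{SO}(2n)$ and $\mathrm{Gr}(n,2n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hasenpflug \cite{H} showed that geodesic slice sampling is uniformly ergodic for bounded densities on compact manifolds, with a rate that can be exponentially close to one in the dimension $d$.
We determine how far this rate can be improved on the Stiefel manifold $\mathrm{SO}(2n)$ and the Grassmann manifold $\mathrm{Gr}(n,2n)$ for large $n$.
Consider all targets for which the normalised level set factor in the rate is at least a fixed $a\in(0,1)$.
Without stepping-out, and with a window of $\tau$ diameters, $2\le\tau\le\exp(e^{c\sqrt d})$, their worst-case mixing time is $\exp(\Theta(\sqrt d+d/\tau^4))$.
The lower bound comes from a single smooth, strictly positive density and also holds for the inverse spectral gap.
If stepping-out assembles the window from at most $m$ pieces, it persists up to a factor $m$.
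\end{abstract}

\section{Introduction}
A Markov chain Monte Carlo method replaces a distribution $\pi$ by the law of a Markov chain after finitely many steps, and convergence bounds tell the user how many steps are enough.
One of the strongest such guarantees is uniform ergodicity of the transition kernel $K$, which asks for $\upvarrho\in[0,1)$ and $C<\infty$ with
\begin{equation}\label{Eq: UE}
	\sup_x \dtv\big(K^k(x,\cdot),\pi\big)\le C\upvarrho^k,\qquad k\in\N.
\end{equation}
Explicit values of $\upvarrho$ usually come from a minorisation of $K$, and in high dimension they tend to be extremely close to one.
Only a lower bound can tell whether this is caused by the proof or by the algorithm, and whether tuning the algorithm to the guarantee is a good idea.

In this paper, we answer these questions for geodesic slice sampling on two families of matrix manifolds.
The method is due to Durmus, Gruffaz, Hasenpflug and Rudolf \cite{DGHR}.
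It applies the stepping-out and shrinkage procedures of Neal \cite{Neal} along a random geodesic, using a window that consists of at most $m$ intervals of length $w$.
Let $\M$ be a compact connected $d$-dimensional manifold with Riemannian measure $\nu_{\mathfrak g}$, and let $p>0$ be a bounded, lower semicontinuous, unnormalised density.
Hasenpflug \cite[Theorem 1]{H} proves \eqref{Eq: UE} with $C=1$ and
\begin{equation}\label{Eq: known}
	1-\upvarrho=\frac{\upvarepsilon}{mw}\cdot\frac{\nu_{\mathfrak g}(\M)}{\upkappa\,\upomega_{d-1}}\cdot a(p),
	\qquad
	a(p):=\frac{\sup_{t>0}t\,\nu_{\mathfrak g}(\{p>t\})}{\|p\|_\infty\,\nu_{\mathfrak g}(\M)}.
\end{equation}
Here $\upvarepsilon$ is a covering probability of the stepping-out procedure, assumed to be positive, $\upkappa$ depends on the diameter and a Ricci curvature bound, and $\upomega_{d-1}$ is the volume of $\mathbb S^{d-1}$.
Two observations in \cite{H} are our starting point.
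First, the general estimate of the middle factor is exponentially small in $d$ unless $\M$ is a round sphere \cite[Remark 5]{H}, although Stiefel and Grassmann manifolds are among the motivating examples.
Second, the explicit form of the guarantee is best for $m=1$ and $w=2\diam(\M)$, with the caveat that this optimises a bound and not the true rate \cite[Remark 3]{H}.

We fix $a\in(0,1)$ and study the worst case over all targets with $a(p)\ge a$.
These targets are easy in other respects.
The ideal slice sampler mixes on them in a bounded number of steps \cite{MT}, and on the sphere the geodesic slice sampler needs $O(\sqrt d)$ steps \cite{HHKR}.
We show that on $\mathrm{SO}(2n)$ and $\mathrm{Gr}(n,2n)$, for large $n$, $m=1$ and $w=\tau\diam(\M)$, the worst-case mixing time is
\[
	\exp\Big(\Theta\Big(\sqrt d+\frac{d}{\tau^4}\Big)\Big),\qquad 2\le\tau\le\exp\big(e^{c\sqrt d}\big),
\]
with constants that depend only on $a$.
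Thus at $\tau=2$ the exponential dependence on $d$ in \eqref{Eq: known} is a property of the algorithm.
Longer windows make \eqref{Eq: known} worse, but they lower the order of the true exponent from $d$ to $\sqrt d$, which is reached when $\tau$ is of order $d^{1/8}$.
Beyond that point the order no longer improves.
In fact, for one smooth target the spectral gap is at most $(m+\log\tau)e^{-c\sqrt d}$ whenever $\tau\ge2$ and $mw\le\tau\diam(\M)$.
On products of three-dimensional spheres a simpler argument gives such a bound with $d$ in place of $\sqrt d$.

We place these statements among earlier results.
The quantitative work on geodesic slice sampling that we know of consists of convergence guarantees.
Besides \cite{H,HHKR}, there is the dimension-independent Wasserstein contraction of Sch\"ar and Stier \cite{SS} for the uniform distribution on the sphere.
Jiang \cite{Jiang} bounds the warm-start mixing time of a geodesic Metropolis algorithm under smoothness and isoperimetry, with applications to Stiefel manifolds.
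A hybrid slice sampler with positive on-slice kernels cannot have a larger spectral gap than the ideal one \cite{PRSW}, but this gives no obstruction here, because the ideal sampler is fast.
It is familiar that a set of tiny mass can force an exponentially small spectral gap, see \cite[Proposition 6.2]{LCV} for a recent instance on the cube.
Our manifolds have no boundary, and the set is placed at a point from which random geodesics miss most of the volume.

The main work is therefore to compare the exponential of a Gaussian matrix with a uniformly distributed point.
For unitary groups, Cotler, Hunter-Jones, Liu and Yoshida \cite{CHLY} compare the two through spectral form factors and frame potentials, see also \cite{KOH}.
The two effects that we use are visible there: the Fourier transform of the semicircle law decays slowly, and the eigenangles lose their repulsion at late times.
We need, and prove, matching bounds on the exponential scale that are uniform in time.
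For this we use the logarithmic energy from the large deviation theory of random matrices \cite{BG}, regularised in the manner of \cite{MM,CHM,SaSe}, and the Pr\"ufer phase martingale of Killip \cite{Killip}.
Our convergence guarantee rests on the theorem of Egorychev and Falikman on permanents \cite{Ego,Fal}.

The paper proceeds as follows.
Section \ref{S: notation} fixes the notation and describes the two manifolds.
Section \ref{S: main} recalls the sampler and then states, proves and discusses the main result.
The appendix contains the estimates on the shrinkage procedure and on random matrices that enter the proof.

\section{Notation and manifold setting}\label{S: notation}
\paragraph{Basic notation.}
The letters $c$ and $C$ denote positive constants that may change from line to line.
They are absolute, except that they may depend on the parameters $a$ and $\Lambda$ where these are present.
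The same applies to the threshold in the phrase ``for large $n$''.
We write $|\cdot|$ for Euclidean norms and $[u]\in[0,\uppi]$ for the distance from $u\in\R$ to $2\uppi\mathbb Z$.
For vectors, $[\,\cdot\,]$ acts on each coordinate.
The permanent of a matrix is denoted by $\per$.

Let $K$ be a $\pi$-reversible Markov kernel and $\Pi f:=\int f\,\d\pi$.
We set $\gap(K):=1-\|K-\Pi\|_{L^2(\pi)}$.
The self-adjoint operator $K^k-\Pi=(K-\Pi)^k$ has norm at most $2\sup_x\dtv(K^k(x,\cdot),\pi)$ on $L^\infty(\pi)$.
By duality and interpolation the same holds on $L^1(\pi)$ and $L^2(\pi)$.
Hence
\begin{equation}\label{Eq: gap and tv}
	\sup_x\dtv\big(K^k(x,\cdot),\pi\big)\ge\tfrac12\big(1-\gap(K)\big)^k,\qquad k\in\N.
\end{equation}
In particular, \eqref{Eq: UE} forces $1-\upvarrho\le\gap(K)$, however large $C$ is.

\paragraph{Manifold setting.}
On a compact connected Riemannian manifold $\M$ we write $\nu:=\nu_{\mathfrak g}/\nu_{\mathfrak g}(\M)$ for the uniform distribution.
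As in \cite{H}, $\sigma^{(x)}$ is the uniform distribution on the unit tangent sphere $U_x\M$, and $\gamma_{(x,v)}(\theta)=\Exp_x(\theta v)$.
We consider two families, indexed by $\beta\in\{1,2\}$.
Each has a base point $o$, and each $y\in\M$ has $n$ \emph{angles} $0\le\phi_1(y)\le\dots\le\phi_n(y)\le\uppi$.
\begin{itemize}
	\item For $\beta=2$, $\M=\mathrm{SO}(2n)$ with the metric $\frac12\mathrm{tr}(A^\top B)$.
	This is the Stiefel manifold of orthonormal $(2n-1)$-frames in $\R^{2n}$ with its canonical metric.
	The point $o$ is the identity, and the eigenvalues of $y$ are $e^{\pm\mathrm i\phi_j(y)}$.
	\item For $\beta=1$, $\M=\mathrm{Gr}(n,2n)$ is the manifold of $n$-dimensional subspaces of $\R^{2n}$.
	The point $o$ is a fixed subspace, and the $\phi_j(y)$ are twice the principal angles between $o$ and $y$.
	We double all standard distances, which is harmless because we measure $w$ in diameters.
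\end{itemize}
Both are compact symmetric spaces of rank $n$.
We use the following classical facts, see \cite{EAS} for the geodesics and \cite[Chapter I, \S5]{Hel} and \cite{For} for the integration formulas.
\begin{enumerate}[label=(M\arabic*)]
	\item\label{M: size} \textbf{Size:}
	The dimension is $d=n+\beta n(n-1)\in[n^2,2n^2]$ and the Ricci curvature is constant, equal to $\beta(n-1)/2$.
	We have $\dist(o,y)=|\phi(y)|$ and $\diam(\M)=\uppi\sqrt n$.
	\item\label{M: translation} \textbf{Translations:}
	For each $x\in\M$ there is an isometry $\Psi_x$ with $\Psi_x(o)=x$ that moves no point by more than $\dist(o,x)$.
	One takes the action of $e^A$, where the skew-symmetric matrix $A$ generates a shortest geodesic from $o$ to $x$.
	\item\label{M: angles} \textbf{Angles:}
	Each $\phi_j$ is $1$-Lipschitz.
	The fibres of $\phi$ are the orbits of a compact group of isometries that fix $o$, namely $\mathrm O(2n)$ acting by conjugation, respectively $\mathrm O(n)\times\mathrm O(n)$.
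	Under $\nu$ the angles, listed in random order, have a density on $[0,\uppi]^n$ proportional to $\prod_{i<j}|\cos\phi_i-\cos\phi_j|^\beta$.
	\item\label{M: Gauss} \textbf{Gaussian tangent vectors:}
	Let $N$ be a standard Gaussian vector in $T_o\M$ and $G:=(4\beta n)^{-1/2}N$.
	Its $n$ singular values, counted once per pair if $\beta=2$ and listed in random order with random signs, form a vector $X\in\R^n$ with $|X|=|G|$.
	The density of $X$ is
	\[
		f\propto e^{-\beta H},\qquad H(x):=2n|x|^2-\sum_{i<j}\log|x_i^2-x_j^2|.
	\]
	For $s\ge0$, the angles of $\Exp_o(sG)$ are the coordinates of $[sX]$.
\end{enumerate}

\section{Main result}\label{S: main}
For $a\in(0,1)$ let $\mathcal P_a$ be the set of bounded lower semicontinuous functions $p:\M\to[0,\infty)$ such that $\mathsf W:=\{p>0\}$ is non-empty and connected and $a(p)\ge a$, with $a(p)$ as in \eqref{Eq: known}.
The target distribution is $\pi(\d x)\propto p(x)\,\nu(\d x)$.
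Given hyperparameters $m\in\N$ and $w\in(0,\infty)$, the geodesic slice sampler moves from $x\in\mathsf W$ as follows.
\begin{enumerate}
	\item It draws $t\sim\Unif(0,p(x))$, $v\sim\sigma^{(x)}$ and $\Upsilon\sim\Unif(0,w)$ independently.
	\item The stepping-out procedure extends $(-\Upsilon,w-\Upsilon)$ by at most $m-1$ intervals of length $w$.
	All we need to know about the resulting window $(\ell,r)$ is
	\begin{equation}\label{Eq: window}
		\ell\le-\Upsilon,\qquad r\ge w-\Upsilon,\qquad r-\ell\le mw.
	\end{equation}
	\item The shrinkage procedure joins the ends of the window to form a circle.
	It draws proposals one after another, each uniformly from the component of $0$ in the circle with the earlier proposals removed.
	The first proposal $\theta$ with $p(\gamma_{(x,v)}(\theta))>t$ gives the new state $\gamma_{(x,v)}(\theta)$.
\end{enumerate}
This defines the kernel $K$ of \cite{H}.
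It is $\pi$-reversible by \cite{DGHR}.
The value $m=\infty$, which \cite{H} allows in some situations, is not admissible for a strictly positive density on a compact manifold.

\begin{theorem}\label{Thm: main}
	For every $a\in(0,1)$ there exist $c,C\in(0,\infty)$ and $n_0\in\N$ such that the following holds if $\M$ is $\mathrm{SO}(2n)$ or $\mathrm{Gr}(n,2n)$ with $n\ge n_0$, and $d=\dim\M$.
	\begin{enumerate}[label=(\roman*)]
		\item\label{It: slow} There is a smooth, strictly positive $p\in\mathcal P_a$ such that, for all $\tau\ge2$ and all $m\in\N$, $w>0$ with $mw\le\tau\diam(\M)$,
		\[
			\gap(K)\le(m+\log\tau)\exp\Big(-c\Big(\sqrt d+\frac d{\tau^4}\Big)\Big).
		\]
		\item\label{It: fast} For all $p\in\mathcal P_a$, $m\in\N$, $w=\tau\diam(\M)$ with $\tau\ge2$, and $k\in\N$,
		\[
			\sup_{x\in\mathsf W}\dtv\big(K^k(x,\cdot),\pi\big)
			\le\Big(1-\frac1m\exp\Big(-C\Big(\sqrt d+\frac d{\tau^4}\Big)\Big)\Big)^k.
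		\]
	\end{enumerate}
\end{theorem}

\begin{proof}
	We begin with \ref{It: slow}.
	For $\Lambda\ge1$ define the closed set
	\begin{equation}\label{Eq: bulk}
		\mathsf B_\Lambda:=\bigg\{y\in\M\ \bigg|\
		\max_j\Big|\phi_j(y)-\frac{\uppi j}n\Big|\le\frac{\Lambda}{n^{3/4}},\
		\sum_{j=1}^{n-1}\frac1{\phi_{j+1}(y)-\phi_j(y)}\le\Lambda n^2\bigg\}.
	\end{equation}
	Take $\Lambda=8/(1-a)$ and let $n$ be large.
	Lemma \ref{L: uniform} and Markov's inequality give $\nu(\mathsf B_\Lambda)\ge1-1/n-2/\Lambda\ge\max\{a,1/2\}$.
	On $\mathsf B_\Lambda$ consecutive angles differ by at least $1/(\Lambda n^2)$.
	By \ref{M: angles}, the set $\mathsf B_{2\Lambda}$ therefore contains the $2\delta$-neighbourhood of $\mathsf B_\Lambda$ for $\delta=n^{-3}$.
	Moreover, $\dist(o,y)\ge\phi_n(y)\ge1$ on $\mathsf B_{2\Lambda}$.

	We apply Lemma \ref{L: trap} to $\mathsf B=\mathsf B_\Lambda$ and $\mathsf B'=\mathsf B_{2\Lambda}$.
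	It provides a smooth $p:\M\to(0,1]$ with $p=1$ on $\mathsf B_\Lambda$, so that $p\in\mathcal P_a$, and with
	\[
		\gap(K)\le C\big(m+\log(1+mw)\big)\sqrt\eta+2e^{-d}
	\]
	for all $m$ and $w$, where $\eta=\sup_{0\le R\le2mw}\Prob(\Exp_o(Rd^{-1/2}N)\in\mathsf B_{2\Lambda})$.
	Let $mw\le\tau\uppi\sqrt n$.
	For $R\le2mw$ we have $Rd^{-1/2}N=sG$ with $s=R\sqrt{4\beta n/d}\le18\tau$.
	So Lemma \ref{L: invisible} gives $\eta\le\exp(-c(n+n^2/\tau^4))$.
	Since $\log(1+mw)\le\log\tau+C\log n$ and $n^2\le d\le2n^2$, part \ref{It: slow} follows after decreasing $c$.

	We turn to \ref{It: fast} and assume without loss of generality that $\|p\|_\infty=1$.
	By \eqref{Eq: window}, given $t$ and $v$, any $\theta$ with $|\theta|\le w/2$ lies in the window with probability at least $1/2$.
	Hence the first proposal has density at least $1/(2mw)$ on $[-w/2,w/2]$.
	A point $y$ satisfies $p(y)>t$ with probability $\min\{1,p(y)/p(x)\}\ge p(y)$.
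	Using the symmetry $v\mapsto-v$, we get for $x\in\mathsf W$ and Borel sets $\mathsf A\subseteq\mathsf W$ that
	\[
		K(x,\mathsf A)\ge\frac1{mw}\int_{U_x\M}\int_0^{w/2}(p\one_{\mathsf A})\big(\gamma_{(x,v)}(\theta)\big)\,\d\theta\,\sigma^{(x)}(\d v).
	\]
	With the constant $s_0$ of Lemma \ref{L: visible}, put $s=\uppi\tau/2$ if this number is at least $s_0$, and $s=\uppi$ otherwise.
	Then $s\ge c\tau$ and $s\sqrt n\le w/2$.
	The direction of $G$ is uniform and independent of $|G|$.
	The densities of the chi distributions are bounded by an absolute constant, so the density of $|sG|$ is at most $C\sqrt n/s$.
	Therefore
	\begin{align*}
		K(x,\mathsf A)
		&\ge\frac c{mn}\,\E\Big[(p\one_{\mathsf A})\big(\Psi_x(\Exp_o(sG))\big)\one_{\{|G|\le\sqrt n\}}\Big]\\
		&\ge\frac1m e^{-C(n+n^2/\tau^4)}\int_{\mathsf A\cap\Psi_x(\mathsf G)}p\,\d\nu,
	\end{align*}
	where $\mathsf G$ is the set from Lemma \ref{L: visible}, which has $\nu(\mathsf G)\ge1-2/n$.
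	As $\int p\,\d\nu\ge a(p)\ge a$, the integral of $p$ over $\Psi_x(\mathsf G)\cap\Psi_{x'}(\mathsf G)$ is at least $a-4/n\ge a/2$ for any $x,x'\in\mathsf W$.
	Consequently
	\[
		\dtv\big(K(x,\cdot),K(x',\cdot)\big)\le1-\frac a{2m}e^{-C(n+n^2/\tau^4)}.
	\]
	The supremum of the left-hand side over $x,x'$ is Dobrushin's coefficient, which is submultiplicative.
	Since $\pi$ is invariant, \ref{It: fast} follows.
\end{proof}

For $m=1$ the two bounds match.
Define the worst-case mixing time
\[
	T_a(\tau):=\sup_{p\in\mathcal P_a}\ \min\Big\{k\in\N\ \Big|\ \sup_{x\in\mathsf W}\dtv\big(K^k(x,\cdot),\pi\big)\le\tfrac14\Big\},
\]
where $K$ uses $m=1$ and $w=\tau\diam(\M)$.

\begin{corollary}\label{C: mixing}
	In the setting of Theorem \ref{Thm: main}, with possibly different $c$, $C$ and $n_0$ depending only on $a$, we have
	\[
		c\Big(\sqrt d+\frac d{\tau^4}\Big)\le\log T_a(\tau)\le C\Big(\sqrt d+\frac d{\tau^4}\Big)
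		\qquad\text{for }2\le\tau\le\exp\big(e^{c\sqrt d}\big).
	\]
\end{corollary}
\begin{proof}
	The upper bound follows from \ref{It: fast}.
	By \eqref{Eq: gap and tv} and Bernoulli's inequality, the mixing time is at least $1/(2\gap(K))$.
	Now apply \ref{It: slow}, and take the new $c$ to be a quarter of the old one in order to absorb the factor $2(1+\log\tau)$.
\end{proof}

We compare these results with the factors in \eqref{Eq: known}.

\begin{remark}[Hyperparameters]
	The choice $\tau=2$, which optimises the guarantee of \cite{H}, has worst-case mixing time $e^{\Theta(d)}$.
	Within the range of Corollary \ref{C: mixing}, the mixing time is $e^{O(\sqrt d)}$ if and only if $\tau$ is at least of order $d^{1/8}$.
	Such windows are cheap.
	For $m=1$, a point $\theta\in(-w,w)$ lies in the window with probability $1-|\theta|/w$.
	So by Lemma \ref{L: intensity} the expected number of proposals with $|\theta|>\diam(\M)$ is at most $2\log\tau+2$.
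	On the other hand, \ref{It: slow} shows that \eqref{Eq: UE} cannot hold on all of $\mathcal P_a$ with $1/(1-\upvarrho)$ polynomial in $d$, unless $m+\log\tau\ge e^{c\sqrt d}$.
\end{remark}

\begin{remark}[Target distribution]
	For $p\in\mathcal P_a$ we have $\dtv(\pi,\nu)\le1-a$.
	The ideal slice sampler is minorised by the measure $p\,\d\nu/\|p\|_\infty$, so it satisfies \eqref{Eq: UE} with $C=1$ and $\upvarrho=1-a$, cf.\ \cite{MT}.
	Since $a$ may be any fixed number below one, the slow convergence in \ref{It: slow} cannot be detected from the level set factor.
	It is caused by a narrow mode at $o$ of very small mass.
	Accordingly, our lower bounds concern the worst starting point and the spectral gap.
	They make no claim about mixing to a fixed accuracy from a warm start, or about the exactly uniform target.
	We have not tried to optimise $c$, $C$ or $n_0$.
\end{remark}

\begin{remark}[State space]
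	The volumes of our manifolds are $\prod_{j=1}^{2n-1}\upomega_j$ for $\beta=2$ and $2^d\prod_{j=0}^{n-1}(\upomega_{n+j}/\upomega_j)$ for $\beta=1$.
	Stirling's formula gives $\nu_{\mathfrak g}(\M)=n^{-d/2}e^{O(d)}$ and $\upomega_{d-1}=n^{-d}e^{O(d)}$.
	If the Ricci curvature is at least $(d-1)\upzeta>0$, then $\upkappa\le\upzeta^{(1-d)/2}$ by its definition in \cite{H}.
	Here this gives $\upkappa\le n^{d/2}e^{O(d)}$.
	For $m=1$ and $\tau=2$ one may take $\upvarepsilon=1/2$ by \cite[Corollary 2]{H}, so \eqref{Eq: known} yields $1-\upvarrho\ge e^{-Cd}a(p)$.
	By \ref{It: slow}, at these hyperparameters only the constant in this exponent can be improved.
\end{remark}

We end with a manifold of positive Ricci curvature on which the exponent stays of order $d$ for long windows too.

\begin{example}[Products of spheres]
	Let $\M=(\mathbb S^3)^n$, so that $d=3n$, and let $a\in(0,1)$.
	We claim that for large $n$ there is a smooth, strictly positive $p\in\mathcal P_a$ with
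	\[
		\gap(K)\le\big(m+\log(1+mw)\big)e^{-cd}\qquad\text{for all }m\in\N,\ w>0.
	\]
	Since $\M$ is a Lie group with a bi-invariant metric, \ref{M: translation} holds.
	Write $o=(o_1,\dots,o_n)$ and $u(y):=\frac1n\sum_i\langle y_i,o_i\rangle^2$.
	This function is $n^{-1/2}$-Lipschitz, has mean $1/4$ under $\nu$, and satisfies $u(o)=1$.
	Put $\mathsf B=\{u\le0.26\}$ and $\mathsf B'=\{u\le0.27\}$.
	For large $n$, the law of large numbers gives $\nu(\mathsf B)\ge\max\{a,1/2\}$, and Lemma \ref{L: trap} applies with $\delta=1/2$.
	For $s\ge0$ we have $u(\Exp_o(sN))=\frac1n\sum_i\cos^2(s|N_i|)$ with independent standard Gaussian vectors $N_i\in\R^3$, and
	\[
		\E\cos^2(s|N_i|)=\tfrac12+\tfrac12(1-4s^2)e^{-2s^2}\ge\tfrac12-e^{-3/2}>0.276.
	\]
	By Hoeffding's inequality, $\eta\le e^{-cn}$ for all $m$ and $w$.
	This proves the claim.
\end{example}

\section*{Appendix.}
\appendix

\section{Upper bound for the shrinkage procedure}
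This section turns a large set that random geodesics from $o$ rarely meet into a target with a small spectral gap.
We first bound the number of proposals in a way that does not depend on the slice.

\begin{lemma}\label{L: intensity}
	Given $t$, $v$ and the window $(\ell,r)$, the expected number of proposals in a Borel set $\mathsf A\subseteq(\ell,r)$ is at most
	\[
		\int_{\mathsf A}\Big(\frac1{|\theta|}+\frac1{r-\ell-|\theta|}\Big)\,\d\theta.
	\]
\end{lemma}
\begin{proof}
	Letting the procedure run forever only adds proposals.
	The resulting sequence can be generated from independent uniform points on the circle, by retaining a point if it falls in the component of $0$ left by the previously retained points.
	Discarded points lie outside this component, so it is also the component left by all previous points.
	Thus the $k$th point, if located at $\theta$, is retained only if one of the two arcs from $0$ to $\theta$ contains none of the $k-1$ previous points.
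	With $L=r-\ell$, the intensity of the retained points is therefore at most
	\[
		\frac1L\sum_{k\ge1}\Big[\Big(1-\frac{|\theta|}L\Big)^{k-1}+\Big(\frac{|\theta|}L\Big)^{k-1}\Big]
		=\frac1{|\theta|}+\frac1{L-|\theta|}.\qedhere
	\]
\end{proof}

\begin{lemma}\label{L: trap}
	Let $\M$ be a compact connected Riemannian manifold of dimension $d\ge8$ with non-negative Ricci curvature, and let $o\in\M$ satisfy \ref{M: translation}.
	Let $\delta\in(0,1/2]$ and let $\mathsf B$ be closed with $\nu(\mathsf B)\ge1/2$.
	Let $\mathsf B'$ be a Borel set that contains the $2\delta$-neighbourhood of $\mathsf B$ and has $\dist(o,\mathsf B')\ge1$.
	Then there is a smooth $p:\M\to(0,1]$ with $p=1$ on $\mathsf B$ such that, for all $m\in\N$ and $w>0$,
	\[
		\gap(K)\le C\big(m+\log(1+mw)\big)\sqrt\eta+2e^{-d}.
	\]
	Here $\eta:=\sup_{0\le R\le2mw}\Prob(\Exp_o(Rd^{-1/2}N)\in\mathsf B')$, with $N$ standard Gaussian in $T_o\M$.
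\end{lemma}
\begin{proof}
	Let $\mathsf T=B_\delta(o)$ be the open ball and $\mathsf B^\delta$ the open $\delta$-neighbourhood of $\mathsf B$.
	Choose a smooth $p:\M\to[e^{-2d},1]$ that equals $1$ on $\mathsf B\cup B_{\delta/2}(o)$ and $e^{-2d}$ outside $\mathsf B^\delta\cup\mathsf T$.
	We bound the probability of leaving $\mathsf T$.

	For $\theta\ge0$ put $P(\theta):=\sigma^{(o)}(\{v\mid\gamma_{(o,v)}(\theta)\in\mathsf B'\})$, which vanishes for $\theta<1$.
	By Chebyshev's inequality for $S^2$, the variable $S:=d^{-1/2}|N|$ lies in $[1/2,2]$ with probability at least $1/2$.
	For $0<2T\le mw$ this gives
	\[
		\eta\log8\ge\int_{T/2}^{4T}\E P(RS)\,\frac{\d R}R
		=\E\int_{ST/2}^{4ST}P(\theta)\,\frac{\d\theta}\theta
		\ge\frac12\int_T^{2T}P(\theta)\,\frac{\d\theta}\theta.
	\]
	Summing over dyadic intervals, we obtain
	\begin{equation}\label{Eq: dyadic}
		\int_0^{mw}P(\theta)\,\frac{\d\theta}\theta\le C\eta\big(1+\log(1+mw)\big),
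		\qquad
		\int_0^{mw}P(\theta)\,\d\theta\le C\eta\,mw.
	\end{equation}

	Let $x\in\mathsf T$.
	The isometry $\Psi_x$ maps a uniformly random geodesic from $o$ to a uniformly random geodesic from $x$, and it moves points by less than $\delta$.
	Hence $\sigma^{(x)}(\{v\mid\gamma_{(x,v)}(\theta)\in\mathsf B^\delta\})\le P(|\theta|)$ for all $\theta\in\R$.
	If the chain leaves $\mathsf T$, then $t<e^{-2d}$ or some proposal is mapped into $\mathsf B^\delta$.
	Outside an event of probability at most $2\sqrt\eta$ we have $\min\{\Upsilon,w-\Upsilon\}\ge\sqrt\eta\,w$.
	In that case \eqref{Eq: window} gives $r-\ell-|\theta|\ge\sqrt\eta\,w$ and $|\theta|\le mw$ throughout the window.
	Lemma \ref{L: intensity} and \eqref{Eq: dyadic} now yield
	\begin{align*}
		K(x,\M\setminus\mathsf T)
		&\le\frac{e^{-2d}}{p(x)}+2\sqrt\eta+2\int_0^{mw}\Big(\frac1\theta+\frac1{\sqrt\eta\,w}\Big)P(\theta)\,\d\theta\\
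		&\le\frac{e^{-2d}}{p(x)}+C\big(m+\log(1+mw)\big)\sqrt\eta.
	\end{align*}
	Average this over $\pi(\cdot\mid\mathsf T)$.
	By the Bishop--Gromov inequality, the first term contributes at most $e^{-2d}\nu(B_\delta(o))/\nu(B_{\delta/2}(o))\le e^{-2d}2^d\le e^{-d}$.
	The sets $\mathsf T$ and $\mathsf B$ are disjoint and $\pi(\mathsf T)\le\pi(\mathsf B)$, so $\pi(\mathsf T)\le1/2$.
	The test function $\one_{\mathsf T}-\pi(\mathsf T)$ gives
	\[
		\gap(K)\le\frac{\int_{\mathsf T}K(x,\M\setminus\mathsf T)\,\pi(\d x)}{\pi(\mathsf T)(1-\pi(\mathsf T))},
	\]
	and the claim follows.
\end{proof}

\section{The angles of a uniformly distributed point}
From now on $\M$ is one of the two manifolds of Section \ref{S: notation}.

\begin{lemma}\label{L: uniform}
	Let $\phi_1\le\dots\le\phi_n$ be the angles of a point with distribution $\nu$.
	\begin{enumerate}[label=(\alph*)]
		\item\label{It: density} Listed in random order, they have density at most $(2e)^n$ with respect to $\Unif([0,\uppi]^n)$.
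		\item\label{It: rigid} For large $n$ we have $\Prob(\max_j|\phi_j-\uppi j/n|>n^{-3/4})\le1/n$.
		\item\label{It: spacing} We have $\E\sum_{j=1}^{n-1}(\phi_{j+1}-\phi_j)^{-1}\le2n^2$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	\ref{It: density}
	The functions $1$ and $\sqrt2\cos(k\,\cdot)$, $1\le k<n$, are orthonormal for $\Unif([0,\uppi])$.
	Let $\Delta$ be the determinant of their values at $n$ points.
	It is a constant multiple of $\prod_{i<j}(\cos\phi_i-\cos\phi_j)$.
	Orthonormality gives $\int\Delta^2=n!$, and Hadamard's inequality gives $\Delta^2\le(2n)^n$.
	As $\beta\le2$, the density $|\Delta|^\beta/\int|\Delta|^\beta$ is at most $\|\Delta\|_\infty^2/\int\Delta^2\le(2e)^n$.

	\ref{It: rigid}
	We use the model of Killip and Nenciu \cite{KN} for the Jacobi ensemble, in the form given in \cite[Theorem 2.4 and Section 2.2]{Killip}, with both Jacobi parameters equal to $1/2$.
	It states the following.
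	Let $\alpha_0,\alpha_1,\ldots$ be independent, with densities on $(-1,1)$ proportional to $(1-\alpha)^{s_k-1}(1+\alpha)^{t_k-1}$, where
	\[
		(s_k,t_k)=\begin{cases}
			\big(\frac{k\beta}4+\frac12,\ \frac{k\beta}4+\frac12\big),&k\text{ even},\\[2pt]
			\big(\frac{(k-1)\beta}4+1,\ \frac{(k+1)\beta}4\big),&k\text{ odd}.
		\end{cases}
	\]
	For $u\in[0,\uppi]$ set $\psi_0(u)=u$ and
	\[
		\psi_{k+1}(u)=\psi_k(u)+u+I(\psi_k(u),\alpha_k),\qquad I(\psi,\alpha):=-2\,\mathrm{Im}\log(1-\alpha e^{\mathrm i\psi}).
	\]
	Then $\psi_{2n-1}$ is increasing, and the solutions of $\psi_{2n-1}(\phi_j)=(2j-1)\uppi$, $1\le j\le n$, have the law of our angles.

	Since $s_k+t_k=1+k\beta/2$ and $|s_k-t_k|\le1/2$, the moments of the beta distribution give $|\E\alpha_k|+\E\alpha_k^2\le C/(k+1)$.
	Moreover, $|I|\le\uppi$ and $|I(\psi,\alpha)-2\alpha\sin\psi|\le C\alpha^2$.
	Thus $\E e^{\pm I(\psi,\alpha_k)}\le1+C/(k+1)$ for every fixed $\psi$.
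	Conditioning successively, we get $\E\exp|\psi_{2n-1}(u)-2nu|\le n^C$ for every $u$.
	If $|\phi_j-\uppi j/n|>n^{-3/4}$, then by monotonicity one of the two points $u=\uppi j/n\pm n^{-3/4}$ lies in $[0,\uppi]$ and satisfies $|\psi_{2n-1}(u)-2nu|\ge2n^{1/4}-\uppi$.
	Markov's inequality and a union bound prove the claim.

	\ref{It: spacing}
	On the convex set $\{0<\phi_1<\dots<\phi_n<\uppi\}$ the density is proportional to $e^{-\beta V}$, where
	\[
		V(\phi)=\sum_{i<j}\big[v(\phi_j-\phi_i)+v(\phi_j+\phi_i)\big],\qquad v(u)=-\log\sin(u/2).
	\]
	On $(0,2\uppi)$ we have $v''(u)\ge u^{-2}$, so $V$ is convex.
	Let $\phi_j^*=\uppi(j-\frac12)/n$ and $\phi^t=(1-t)\phi+t\phi^*$ for $t\in(0,1)$.
	A change of variables gives $\E e^{\beta(V(\phi)-V(\phi^t))}\le(1-t)^{-n}$.
	Apply Jensen's inequality, divide by $t$ and let $t\downarrow0$.
	The difference quotients are monotone by convexity, so
	\[
		\E\big[\nabla V(\phi)\cdot(\phi-\phi^*)\big]\le n/\beta\le n.
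	\]
	The $2n$ points $\pm\phi_j^*$ are equally spaced on the circle, and $\sum_{k=1}^{2n-1}\cot\frac{\uppi k}{2n}=0$.
	It follows that $\partial_jV(\phi^*)=\frac12\cot\phi_j^*$.
	As $u\cot u\le1$ on $(0,\uppi/2]$ and $\phi_j\in[0,\uppi]$, we have $\nabla V(\phi^*)\cdot(\phi-\phi^*)\ge-n/2$.
	Hence
	\[
		\E\big[(\nabla V(\phi)-\nabla V(\phi^*))\cdot(\phi-\phi^*)\big]\le3n/2.
	\]
	Every summand of $V$ makes a non-negative contribution to the expression in brackets.
	With $u=\phi_{j+1}-\phi_j$ and $u^*=\uppi/n$, the summand $v(u)$ contributes at least $(1/u^*-1/u)(u-u^*)\ge u^*/u-2$.
	So the expectation in \ref{It: spacing} is at most $\frac n\uppi\cdot\frac{7n}2\le2n^2$.
\end{proof}

\section{The singular values of a Gaussian tangent vector}
We describe the density $f$ from \ref{M: Gauss} up to errors of order $n$ in the exponent.
For an even measure or function $\mu$ on $\R$ write $\widehat\mu(\xi)=\int\cos(\xi y)\,\mu(\d y)$.
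Let $\varsigma(y)=\frac2\uppi\sqrt{1-y^2}\,\one_{[-1,1]}(y)$ be the semicircle density.
Its Fourier transform and logarithmic potential are classical:
\begin{gather}
	\widehat\varsigma(\xi)=\frac{2J_1(\xi)}\xi=\sqrt{8/\uppi}\ \xi^{-3/2}\sin(\xi-\uppi/4)+O(\xi^{-5/2}),\qquad\xi\to\infty,\label{Eq: Bessel}\\
	\zeta(y):=y^2-\tfrac12-\log2-\int\log|y-z|\,\varsigma(z)\,\d z=2\int_1^{\max\{|y|,1\}}\sqrt{z^2-1}\,\d z.\label{Eq: potential}
\end{gather}
We split $\log|u|=g(u)-h(u)$, where $h(u):=\frac12\log(1+(nu)^{-2})$ and
\begin{equation}\label{Eq: g}
	g(u):=\tfrac12\log(u^2+n^{-2})=-\log n+\int_0^\infty(1-\cos\xi u)\,e^{-\xi/n}\,\frac{\d\xi}\xi.
\end{equation}
The function $h$ is positive and decreasing in $|u|$, and $\int_\R h=\uppi/n$.
For $x\in\R^n$ let $L_x:=\frac1{2n}\sum_i(\delta_{x_i}+\delta_{-x_i})$ and define
\begin{gather*}
	\mathcal D(x):=\int_0^\infty(\widehat L_x-\widehat\varsigma)^2\,e^{-\xi/n}\,\frac{\d\xi}\xi,
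	\qquad
	\mathcal R(x):=\sum_{i<j}\big[h(x_i-x_j)+h(x_i+x_j)\big],\\
	F(x):=n^2\mathcal D(x)+2n\sum_i\zeta(x_i)+\mathcal R(x).
\end{gather*}
All three terms of $F$ are non-negative.
Finally, put $\mathcal S(x):=\sum_{i=1}^{n-1}h(y_{i+1}-y_i)$, where $y_1\le\dots\le y_n$ are the numbers $|x_i|$ in increasing order.

We need random configurations on which $F$ is small.
Let $\mu\le2$ be an even probability density on $[-1,1]$ and let $1\le b\le n$.
Choose $0=t_0<\dots<t_n=1$ such that each set $\{t_{i-1}<|y|\le t_i\}$ has $\mu$-mass $1/n$.
Let $Y_i$ have the law $\mu$ conditioned on the $i$th of these sets, and let $U_i\sim\Unif(-b/n,b/n)$, all independent.
The \emph{stratified vector} $Z$ with parameters $(\mu,b)$ lists the numbers $Y_i+U_i$ in random order.
We write $D(\mu):=\int_0^\infty(\widehat\mu-\widehat\varsigma)^2\,\d\xi/\xi$.

\begin{lemma}\label{L: stratified}
	The density $q$ of $Z$ is at most $(2e)^n$, and $\E e^{\mathcal S(Z)/2}\le e^{Cn}$.
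	Almost surely,
	\[
		F(Z)\le C\big(n^2D(\mu)+b^2n+b\,\mathcal S(Z)\big),
		\qquad
		|Z|^2\le n\int y^2\mu(y)\,\d y+Cb.
	\]
\end{lemma}
\begin{proof}
	Let $q_i$ be the density of $Y_i+U_i$.
	Then $\sum_iq_i\le2n$, and so $q(x)=\per(q_i(x_j))/n!\le(2n)^n/n!\le(2e)^n$.
	Next, $Z\in[-2,2]^n$ and $e^{h(u)/2}\le1+(nu)^{-1/2}$ for $u>0$.
	We integrate over $y_1$ and the increments $y_{i+1}-y_i$, inserting the factor $e^{2n-ny_n}\ge1$.
	This gives
	\[
		\E e^{\mathcal S(Z)/2}\le(2e)^n\,2^nn!\,e^{2n}\Big(\int_0^\infty\big(1+(nu)^{-1/2}\big)e^{-nu}\,\d u\Big)^n\le e^{Cn}.
	\]

	The difference $\Phi$ of the distribution functions of $L_Z$ and $\mu$ vanishes outside $[-2,2]$ and satisfies $|\Phi|\le\frac1{2n}+\frac{2b}n$.
	Integration by parts gives the bound on $|Z|^2$.
	By $e^{-\xi/n}\le n/\xi$ and Plancherel's theorem,
	\[
		\mathcal D(Z)\le2D(\mu)+2n\int_0^\infty(\widehat L_Z-\widehat\mu)^2\,\frac{\d\xi}{\xi^2}
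		=2D(\mu)+2\uppi n\|\Phi\|_2^2\le2D(\mu)+\frac{Cb^2}n.
	\]
	As $|Z_i|\le1+b/n$, formula \eqref{Eq: potential} gives $n\sum_i\zeta(Z_i)\le Cbn$.
	It remains to bound $\mathcal R(Z)\le2\sum_{i<j}h(y_j-y_i)$.
	We have $t_{i-1}-b/n\le y_i\le t_i+b/n$ and $t_i-t_{i-1}\ge1/(4n)$.
	If $j-i\ge18b$, then $n(y_j-y_i)\ge(j-i)/8$ and thus $h(y_j-y_i)\le32(j-i)^{-2}$.
	These pairs contribute at most $Cn$.
	For the other pairs we use $h(y_j-y_i)\le h(y_{i+1}-y_i)$, so they contribute at most $Cb\,\mathcal S(Z)$.
\end{proof}

\begin{lemma}\label{L: energy}
	We have $e^{-Cn-3F}\le f\le e^{Cn-F/2}$.
	Moreover, $\Prob(F(X)\ge u)\le e^{Cn-u/4}$ for all $u\ge0$.
\end{lemma}
\begin{proof}
	Put $A(x):=\frac12\sum_ig(2x_i)$.
	Separating the terms with $i=j$ in the double integral, we find
	\[
		H(x)=2n^2\int y^2\,L_x(\d y)-n^2\iint g(y-z)\,L_x(\d y)L_x(\d z)+\frac n2g(0)+A(x)+\mathcal R(x).
	\]
	By \eqref{Eq: g}, the integral of $-g(y-z)$ against $(L_x-\varsigma)\otimes(L_x-\varsigma)$ equals $\mathcal D(x)$.
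	Expanding around $\varsigma$ and using \eqref{Eq: potential}, we obtain a number $E_n$, independent of $x$, with
	\[
		H(x)=E_n+F(x)+A(x)-2n^2\int h*\varsigma\ \d L_x.
	\]
	The last term has absolute value at most $4n$, because $0\le h*\varsigma\le2/n$.

	We claim that $|A|\le F/2+Cn$.
	The upper bound on $A$ follows from $g(2y)\le\zeta(y)+C$.
	For the lower bound we use $g(2y)\ge g(y)$ and drop the range $\xi<1$ in \eqref{Eq: g}.
	Since $\int_1^\infty e^{-\xi/n}\,\d\xi/\xi=\log n+O(1)$ and $\int_1^\infty|\widehat\varsigma|\,\d\xi/\xi<\infty$, this gives
	\[
		A(x)\ge-Cn-\frac n2\int_1^\infty|\widehat L_x-\widehat\varsigma|\,e^{-\xi/n}\,\frac{\d\xi}\xi
		\ge-Cn-\frac{n^2}4\mathcal D(x),
	\]
	where the second step uses $2n|u|\le n^2u^2+1$.
	Altogether,
	\[
		\tfrac12F-Cn\le H-E_n\le\tfrac32F+Cn.
	\]

	It remains to estimate the normalising constant $\int e^{-\beta(H-E_n)}$.
	It is at most $e^{Cn}$, because $\int_{\R^n}e^{-F/4}\le(\int_\R e^{-\zeta/2})^n\le e^{Cn}$.
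	By Lemma \ref{L: stratified} with $(\mu,b)=(\varsigma,1)$, we have $F(Z)\le Cn$ with probability at least $1/2$.
	So $\{F\le Cn\}$ has Lebesgue measure at least $\frac12(2e)^{-n}$, and the normalising constant is at least $e^{-Cn}$.
	This proves the bounds on $f$.
	Finally, $\Prob(F(X)\ge u)\le e^{Cn-u/4}\int e^{-F/4}$.
\end{proof}

\section{Upper bound for the exponential of a Gaussian vector}
The first condition in \eqref{Eq: bulk} is responsible for the term $d/\tau^4$ in Theorem \ref{Thm: main}, and the second for the term $\sqrt d$.
We start by showing that small random shifts destroy the second condition.
Let $\mathsf E_\Lambda$ be the set of $u\in\R^n$ for which the increasing rearrangement $\phi$ of $[u]$ satisfies $\sum_j(\phi_{j+1}-\phi_j)^{-1}\le\Lambda n^2$.

\begin{lemma}\label{L: jitter}
	Let $\Lambda\ge1$, $n\ge20$ and $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$.
	Let $\Xi_i\sim\Unif(-32/n,32/n)$ be independent for $i\in I$, and let $\Xi_i=0$ otherwise.
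	Then $\Prob(u+\Xi\in\mathsf E_\Lambda)\le e^{-cn}$ for all $u\in\R^n$.
\end{lemma}
\begin{proof}
	By symmetry of the $\Xi_i$ we may replace $u$ by $[u]$.
	Sort the $u_i$, $i\in I$, and group consecutive ones into at least $\lfloor n/4\rfloor$ disjoint pairs.
	The distances within these pairs sum to at most $\uppi$, so fewer than $n/10$ of them exceed $32/n$.
	Hence at least $n/10$ pairs $\{i,j\}$ satisfy $|u_i-u_j|\le32/n$.
	For each of these put
	\[
		V_{ij}:=\frac1{n\,\big|[u_i+\Xi_i]-[u_j+\Xi_j]\big|}.
	\]
	The variables $V_{ij}$ are independent.
	The map $[\,\cdot\,]$ is $1$-Lipschitz, and $n(\Xi_i-\Xi_j)$ has density at least $31/64^2$ on $[-33,33]$.
	Thus $\Prob(V_{ij}\ge v)\ge1/(100v)$ for $v\ge1$.
	With $v_0=e^{2000\Lambda}$, the sum of the variables $\min\{V_{ij},v_0\}$ therefore has mean at least $2\Lambda n$.

	Now assign to each pair the spacing of the rearrangement of $[u+\Xi]$ that begins at the smaller of its two values.
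	This spacing is no longer than the distance within the pair, and different pairs receive different spacings.
	So $u+\Xi\in\mathsf E_\Lambda$ implies $\sum V_{ij}\le\Lambda n$.
	By Hoeffding's inequality this has probability at most $\exp(-2\Lambda^2n/v_0^2)$.
\end{proof}

\begin{lemma}\label{L: invisible}
	Let $\Lambda\ge1$.
	For large $n$ and all $s\ge0$,
	\[
		\Prob\big(\Exp_o(sG)\in\mathsf B_\Lambda\big)\le\exp\Big(-c\Big(n+\frac{n^2}{(1+s)^4}\Big)\Big).
	\]
\end{lemma}
\begin{proof}
	\emph{Short times.}
	Let $s\le n^{1/4}$.
	There is an integer $1\le k\le C$ such that $\omega:=ks$ satisfies $|\widehat\varsigma(\omega)|\ge c(1+s)^{-3/2}$.
	Indeed, for $s\le1$ we may take $k=1$.
	The periodic functions $\sin(\xi-\uppi/4)$ and $\sin(2\xi-\uppi/4)$ have no common zero.
	So by \eqref{Eq: Bessel} there is $\xi_0$ with $\max\{|\widehat\varsigma(\xi)|,|\widehat\varsigma(2\xi)|\}\ge c\xi^{-3/2}$ for $\xi\ge\xi_0$.
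	For $s\ge1$, either $k=\lceil\xi_0\rceil$ or $k=2\lceil\xi_0\rceil$ works.

	Suppose that $\Exp_o(sG)\in\mathsf B_\Lambda$, with angles $\phi_j$.
	Since $k$ is an integer and $|\sum_{j=1}^n\cos(\uppi kj/n)|\le1$, we have
	\[
		|\widehat L_X(\omega)|=\Big|\frac1n\sum_j\cos k\phi_j\Big|\le k\Lambda n^{-3/4}+\frac1n.
	\]
	As $(1+s)^{-3/2}\ge cn^{-3/8}$, it follows for large $n$ that $|\widehat L_X(\omega)-\widehat\varsigma(\omega)|\ge c(1+s)^{-3/2}$.

	Fix a smooth, even, compactly supported $\chi:\R\to[0,1]$ with $\chi=1$ on $[-2,2]$, and put $\chi_\omega(y)=\chi(y)\cos\omega y$.
	Its Fourier transform is $\frac12(\widehat\chi(\xi-\omega)+\widehat\chi(\xi+\omega))$.
	Hence $\int_0^\infty\widehat\chi_\omega^{\,2}\,\xi\,\d\xi\le C(1+s)$ and $\int_n^\infty|\widehat\chi_\omega|\,\d\xi\le C/n$.
	We use Fourier inversion, and then the Cauchy--Schwarz inequality on $[0,n]$, to get
	\begin{align*}
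		|\widehat L_X(\omega)-\widehat\varsigma(\omega)|
		&\le\frac1\uppi\int_0^\infty|\widehat\chi_\omega|\,|\widehat L_X-\widehat\varsigma|\,\d\xi+L_X(\{|y|>2\})\\
		&\le C\sqrt{(1+s)\mathcal D(X)}+\frac Cn+\frac Cn\sum_i\zeta(X_i).
	\end{align*}
	The middle term is negligible compared with $(1+s)^{-3/2}$.
	So one of the other two is at least $c(1+s)^{-3/2}$, and in both cases $F(X)\ge cn^2(1+s)^{-4}$.
	By Lemma \ref{L: energy} there are constants $c_1\le1\le C_1$ with
	\begin{equation}\label{Eq: short}
		\Prob\big(\Exp_o(sG)\in\mathsf B_\Lambda\big)\le\exp\big(C_1n-c_1n^2(1+s)^{-4}\big),\qquad s\le n^{1/4}.
	\end{equation}

	\emph{Long times.}
	Let $s\ge n^{1/5}$.
	We show that
	\begin{equation}\label{Eq: long}
		\Prob\big(\Exp_o(sG)\in\mathsf B_\Lambda\big)\le\Prob(sX\in\mathsf E_\Lambda)\le e^{-cn}.
	\end{equation}
	By Lemma \ref{L: energy} there is $C_2$ with $\Prob(F(X)>C_2n)\le e^{-n}$.
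	Call an index $i$ isolated for $x$ if $\big||x_i|-|x_j|\big|\ge n^{-11/10}$ for all $j\ne i$.
	Each pair that violates this inequality adds at least $\frac1{10}\log n$ to $\mathcal R(x)$.
	So if $F(x)\le C_2n$, all but at most $20C_2n/\log n$ indices are isolated.
	The set $I$ of isolated indices can then take only $e^{o(n)}$ values, and $|I|\ge n/2$ for large $n$.

	Fix such an $I$.
	Let $\mathsf X_I$ be the set of $x$ with $sx\in\mathsf E_\Lambda$ whose set of isolated indices is $I$.
	Put $z=\Xi/s$ with $\Xi$ from Lemma \ref{L: jitter}, so that $|z_i|\le32n^{-6/5}$.
	For almost every $x\in\mathsf X_I$,
	\[
		H(x+z)+H(x-z)-2H(x)=4n|z|^2-\sum_{i<j}\sum_\pm\log\Big(1-\frac{(z_i\pm z_j)^2}{(x_i\pm x_j)^2}\Big).
	\]
	Only pairs that meet $I$ contribute, and for them the fraction is at most $Cn^{-1/5}\le1/2$.
	For every $j$ the numbers $|x_i|$, $i\in I\cup\{j\}$, are $n^{-11/10}$-separated.
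	Hence $\sum_{i\in I\setminus\{j\}}(|x_i|-|x_j|)^{-2}\le Cn^{11/5}$.
	As $|x_i\pm x_j|\ge\big||x_i|-|x_j|\big|$, the right-hand side above is at most $Cn\cdot n^{11/5}\cdot n^{-12/5}=Cn^{4/5}$.
	Therefore
	\[
		f(x)\le e^{Cn^{4/5}}\sqrt{f(x+z)f(x-z)}\le e^{Cn^{4/5}}\,\frac{f(x+z)+f(x-z)}2.
	\]
	We integrate over $\mathsf X_I$, average over the symmetric vector $z$, and change variables:
	\[
		\int_{\mathsf X_I}f(x)\,\d x\le e^{Cn^{4/5}}\int_{\R^n}f(x)\,\Prob(sx+\Xi\in\mathsf E_\Lambda)\,\d x\le e^{Cn^{4/5}-cn}.
	\]
	Summing over $I$ proves \eqref{Eq: long}.

	\emph{Conclusion.}
	If $c_1n^2(1+s)^{-4}\ge2C_1n$, then $s\le n^{1/4}$ and \eqref{Eq: short} gives the claim.
	Otherwise $n^2(1+s)^{-4}\le Cn$.
	Then $s\ge n^{1/5}$ for large $n$, and \eqref{Eq: long} gives the claim.
\end{proof}

\section{Lower bound for the exponential of a Gaussian vector}
Finally, we show that no set of substantial volume is missed more often than Lemma \ref{L: invisible} predicts.
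We use the theorem of Egorychev \cite{Ego} and Falikman \cite{Fal}: every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$.

\begin{lemma}\label{L: visible}
	There is an absolute constant $s_0\ge\uppi$ with the following property.
	For large $n$ and every $s\in\{\uppi\}\cup[s_0,\infty)$ there is a Borel set $\mathsf G\subseteq\M$ with $\nu(\mathsf G)\ge1-2/n$ such that, for all Borel sets $\mathsf A\subseteq\M$,
	\[
		\Prob\big(\Exp_o(sG)\in\mathsf A,\ |G|\le\sqrt n\big)\ge\exp\Big(-C\Big(n+\frac{n^2}{s^4}\Big)\Big)\,\nu(\mathsf A\cap\mathsf G).
	\]
\end{lemma}
\begin{proof}
	For an even probability density $\mu$ write
	\[
		\mu^{[s]}(u):=\frac{2\uppi}s\sum_{k\in\mathbb Z}\mu\Big(\frac{u+2\uppi k}s\Big).
	\]
	If $Y\sim\mu$, this is the density of $sY\bmod2\uppi$ with respect to the uniform distribution on the circle.
	It is also the density of $[sY]$ with respect to $\Unif([0,\uppi])$.

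	\emph{Correcting the semicircle.}
	We construct an even probability density $\mu\le2$ on $[-1,1]$ with
	\begin{equation}\label{Eq: mu}
		\mu^{[s]}=1\ \text{almost everywhere},\qquad D(\mu)\le Cs^{-4},\qquad\int y^2\mu(y)\,\d y\le\tfrac12.
	\end{equation}
	For $s=\uppi$ the uniform density on $[-1,1]$ has these properties.
	For large $s$, Poisson summation and \eqref{Eq: Bessel} show that
	\[
		\varsigma^{[s]}(u)-1=2\sum_{k\ge1}\widehat\varsigma(ks)\cos ku
	\]
	has absolute value at most $Cs^{-3/2}$.
	Choose $s_0$ such that this bound is at most $1/2$ for $s\ge s_0$, and set $\mu(y):=\varsigma(y)/\varsigma^{[s]}(sy)$.
	Then $\mu^{[s]}=1$, so $\mu$ is a probability density.
	From $\mu\le2\varsigma$ we get $\mu\le2$ and the bound on the second moment.
	On $[-1,1]$ we have
	\[
		\mu(y)-\varsigma(y)=\varsigma(y)\big(1-\varsigma^{[s]}(sy)\big)+O(s^{-3}).
	\]
	The function $1-\varsigma^{[s]}(sy)$ has mean zero and period $2\uppi/s$, so it has a primitive of size $O(s^{-5/2})$.
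	Since $\varsigma$ has bounded variation, integration by parts shows that $\Phi(y):=\int_{-\infty}^y(\mu-\varsigma)$ is $O(s^{-5/2})$.
	Moreover, $\Phi$ vanishes outside $[-1,1]$.
	The Cauchy--Schwarz inequality and Plancherel's theorem give
	\[
		D(\mu)\le\uppi\|\mu-\varsigma\|_2\,\|\Phi\|_2\le Cs^{-3/2}s^{-5/2},
	\]
	which completes \eqref{Eq: mu}.

	\emph{The angles of the stratified vector.}
	Let $Z$ be the stratified vector with this $\mu$ and $b=1+4n^{1/4}/s$.
	Let $q_i$ and $\tilde q_i$ be the densities of $Y_i+U_i$ and $Y_i+U_i/2$.
	With $\mathsf I_j=[\uppi(j-1)/n,\uppi j/n]$ define
	\[
		P_{ij}:=\Prob\big([s(Y_i+U_i/2)]\in\mathsf I_j\big),\qquad1\le i,j\le n.
	\]
	The rows of $P$ sum to one.
	For a uniformly random index $i$, the variable $Y_i$ has density $\mu$, so $sY_i$ is uniform modulo $2\uppi$.
	Adding independent noise preserves this.
	Hence the columns of $P$ sum to one as well.

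	Comparing the two uniform noise densities, we see that $q_i(y)\ge\frac12\tilde q_i(y')$ whenever $|y-y'|\le b/(2n)$.
	Consequently $q_i^{[s]}(u)\ge\frac12\tilde q_i^{[s]}(u')$ whenever $|u-u'|\le2n^{-3/4}$, because $2n^{-3/4}\le sb/(2n)$.
	Let $\phi\in[0,\uppi]^n$ satisfy $\max_j|\phi_j-\uppi j/n|\le n^{-3/4}$.
	For large $n$ every $u'\in\mathsf I_j$ is within $2n^{-3/4}$ of $\phi_j$.
	Averaging over $u'\in\mathsf I_j$ gives $q_i^{[s]}(\phi_j)\ge\frac n2P_{ij}$.
	So at $\phi$, and at all its permutations, the density of $[sZ]$ with respect to $\Unif([0,\uppi]^n)$ is
	\[
		\frac1{n!}\per\big(q_i^{[s]}(\phi_j)\big)\ge\frac{n^n}{2^n\,n!}\per(P)\ge2^{-n}.
	\]
	Let $\lambda$ be the law under $\nu$ of the angles in random order.
	It is equivalent to Lebesgue measure on $[0,\uppi]^n$.
	By parts \ref{It: density} and \ref{It: rigid} of Lemma \ref{L: uniform}, the density $\rho$ of $[sZ]$ with respect to $\lambda$ is at least $(4e)^{-n}$ on a set of $\lambda$-measure at least $1-1/n$.

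	\emph{Comparison with the Gaussian vector.}
	By Lemma \ref{L: stratified} and Markov's inequality there is $C_3$ with $\Prob(\mathcal S(Z)>C_3n)\le(4e)^{-n}/(2n)$.
	Write $\rho=\rho_1+\rho_2$, where $\rho_1$ and $\rho_2$ come from the events $\{\mathcal S(Z)\le C_3n\}$ and $\{\mathcal S(Z)>C_3n\}$.
	Markov's inequality gives $\lambda(\rho_2>\frac12(4e)^{-n})\le1/n$.
	Hence $\rho_1\ge\frac12(4e)^{-n}$ on a permutation invariant Borel set $\mathsf G_0$ with $\lambda(\mathsf G_0)\ge1-2/n$.

	Put $\mathcal E=n+n^2/s^4$.
	Then $bn\le b^2n\le2n+32n^{3/2}/s^2\le C\mathcal E$.
	By Lemma \ref{L: stratified} and \eqref{Eq: mu}, for large $n$ almost every $x$ with $q(x)>0$ and $\mathcal S(x)\le C_3n$ satisfies $|x|\le\sqrt n$ and $F(x)\le C\mathcal E$.
	For such $x$, Lemma \ref{L: energy} and $q\le(2e)^n$ give $f(x)\ge e^{-C\mathcal E}q(x)$.
	It follows that the measure $\Prob([sX]\in\cdot\,,\ |X|\le\sqrt n)$ has a $\lambda$-density of at least $e^{-C\mathcal E}\rho_1$.
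	After increasing $C$, this density is at least $e^{-C\mathcal E}$ on $\mathsf G_0$.

	Both $\nu$ and $\Prob(\Exp_o(sG)\in\cdot\,,\ |G|\le\sqrt n)$ are invariant under the group in \ref{M: angles}.
	So they have the same conditional distributions given the angles.
	The lemma follows with $\mathsf G=\{y\in\M\mid\phi(y)\in\mathsf G_0\}$.
\end{proof}

\begin{thebibliography}{CHLY17}

\bibitem[BG97]{BG}
G.~Ben Arous and A.~Guionnet,
\emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy},
Probab. Theory Related Fields \textbf{108} (1997), 517--542.

\bibitem[CHM18]{CHM}
D.~Chafa\"i, A.~Hardy and M.~Ma\"ida,
\emph{Concentration for Coulomb gases and Coulomb transport inequalities},
J. Funct. Anal. \textbf{275} (2018), 1447--1483.

\bibitem[CHLY17]{CHLY}
J.~Cotler, N.~Hunter-Jones, J.~Liu and B.~Yoshida,
\emph{Chaos, complexity, and random matrices},
J. High Energy Phys. (2017), no.~11, 048.

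\bibitem[DGHR23]{DGHR}
A.~Durmus, S.~Gruffaz, M.~Hasenpflug and D.~Rudolf,
\emph{Geodesic slice sampling on Riemannian manifolds},
arXiv:2312.00417.

\bibitem[EAS98]{EAS}
A.~Edelman, T.~A. Arias and S.~T. Smith,
\emph{The geometry of algorithms with orthogonality constraints},
SIAM J. Matrix Anal. Appl. \textbf{20} (1998), 303--353.

\bibitem[Ego81]{Ego}
G.~P. Egorychev,
\emph{The solution of van der Waerden's problem for permanents},
Adv. Math. \textbf{42} (1981), 299--305.

\bibitem[Fal81]{Fal}
D.~I. Falikman,
\emph{Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix},
Math. Notes \textbf{29} (1981), 475--479.

\bibitem[For10]{For}
P.~J. Forrester,
\emph{Log-gases and random matrices},
Princeton University Press, 2010.

\bibitem[HHKR25]{HHKR}
M.~Habeck, M.~Hasenpflug, S.~Kodgirwar and D.~Rudolf,
\emph{Geodesic slice sampling on the sphere},
J. Mach. Learn. Res. \textbf{26} (2025), arXiv:2301.08056.

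\bibitem[Has25]{H}
M.~Hasenpflug,
\emph{Uniform ergodicity of geodesic slice sampling},
arXiv:2510.06748.

\bibitem[Hel84]{Hel}
S.~Helgason,
\emph{Groups and geometric analysis},
Academic Press, 1984.

\bibitem[Jia26]{Jiang}
M.~Jiang,
\emph{Mixing of geodesic walk Metropolis on Riemannian manifolds},
arXiv:2612.42045.

\bibitem[Kil08]{Killip}
R.~Killip,
\emph{Gaussian fluctuations for $\beta$ ensembles},
Int. Math. Res. Not. (2008), arXiv:math/0703140.

\bibitem[KN04]{KN}
R.~Killip and I.~Nenciu,
\emph{Matrix models for circular ensembles},
Int. Math. Res. Not. (2004), 2665--2701.

\bibitem[KOH23]{KOH}
M.~Kotowski, M.~Oszmaniec and M.~Horodecki,
\emph{Extremal jumps of circuit complexity of unitary evolutions generated by random Hamiltonians},
arXiv:2303.17538.

\bibitem[LCV26]{LCV}
Y.~Le Fay, N.~Chopin and M.~Vihola,
\emph{On the complexity of standard and waste-free SMC samplers},
arXiv:2604.03352.

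\bibitem[MM14]{MM}
M.~Ma\"ida and \'E.~Maurel-Segala,
\emph{Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices},
Probab. Theory Related Fields \textbf{159} (2014), 329--356.

\bibitem[MT02]{MT}
A.~Mira and L.~Tierney,
\emph{Efficiency and convergence properties of slice samplers},
Scand. J. Stat. \textbf{29} (2002), 1--12.

\bibitem[Nea03]{Neal}
R.~M. Neal,
\emph{Slice sampling},
Ann. Statist. \textbf{31} (2003), 705--767.

\bibitem[PRSW24]{PRSW}
S.~Power, D.~Rudolf, B.~Sprungk and A.~Q. Wang,
\emph{Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling},
arXiv:2402.13678.

\bibitem[SS15]{SaSe}
E.~Sandier and S.~Serfaty,
\emph{1D log gases and the renormalized energy: crystallization at vanishing temperature},
Probab. Theory Related Fields \textbf{162} (2015), 795--846.

\bibitem[SS23]{SS}
P.~Sch\"ar and T.~D. Stier,
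\emph{A dimension-independent bound on the Wasserstein contraction rate of a geodesic random walk on the sphere},
arXiv:2309.09097.

\end{thebibliography}
\end{document}
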